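# Continuous Contraction onto Matrix Groups: Which Groups Have a Gram–Schmidt Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which matrix groups have an analogue of the Gram–Schmidt process, meaning a continuous equivariant contraction from all invertible matrices onto the group. Nguyen et al. (2023) introduced orbit distance minimization because such operators were known for only a few groups. For every closed subgroup of $\mathrm{GL}(n,\mathbb R)$, we compute the largest possible codimension of the set on which a contraction breaks down. Apart from two elementary families, this set can be empty only when $n$ is 4 or 8. The orthochronous Lorentz group of four-dimensional spacetime is one of the exceptions, and we give its contraction in closed form. It is analytic, and it amplifies relative perturbations by at most 2 however ill-conditioned the input is. It yields exact $\mathrm O(1,3)$ symmetrization on full-rank inputs with a smooth frame of two elements, which is the smallest possible.

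## 1. Introduction

An unconstrained network $\phi_\theta$ becomes equivariant to a matrix group $G$ when it is evaluated in an equivariantly chosen frame. Kaba et al. (2023) and Kim et al. (2023) learn the frame with a small equivariant network $q_\omega$:

$$\Phi(\mathbf x)=\mathbb E_{\epsilon}\,[\,g\cdot\phi_\theta(g^{-1}\cdot \mathbf x)\,],\qquad g=r(q_\omega(\mathbf x,\epsilon)).\tag{1}$$

The *contraction* $r$ equivariantly turns a feature $h\in\mathbb R^{n\times n}$ into an element of $G$. For $\mathrm O(n)$, Gram–Schmidt does this continuously at every full-rank feature. Nguyen et al. (2023) observed that no such operator was at hand for other groups, notably the Lorentz group, and replaced $r$ by an orbit distance loss. We ask when the missing operator exists, and how close one can come when it does not.

The Lorentz contractions we know of all break down at some invertible matrices. Lin et al. (2024) and Spinner et al. (2025) use Gram–Schmidt in Minkowski space, which blows up as the first column approaches the light cone. Spinner et al. arrange for that column to be timelike. The indefinite polar decomposition (Higham, 2003) fails on an open set, which also restricts the symmetric tetrad gauge in gravity (Pitts, 2012). On the negative side, Dym et al. (2024) use homotopy and homology groups to rule out continuous canonicalization of point clouds under permutations and rotations. Their results concern particular actions and do not determine how small the set of discontinuities can be.

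We answer the question for all closed matrix groups. The idea is to treat a contraction as a section of a principal bundle and locate the first obstruction exactly. The third homotopy group reduces the problem to a short list of groups, which we settle with higher homotopy groups and K-theory. The topological inputs are classical. In particular, the case $\mathrm{SO}(n-1)\subset\mathrm{SO}(n)$ is the parallelizability problem for spheres (Bott and Milnor, 1958; Kervaire, 1958). Global sections are also closely related to homogeneous H-spaces, studied by Scheerer (1971). To our knowledge, the full table of codimensions, its extensions in Theorem 2, and the uniformly stable Lorentz contraction are new.

## 2. Continuous Contraction

**Problem Definition.** Let $G\subset\mathrm{GL}(n)=\mathrm{GL}(n,\mathbb R)$ be a closed subgroup, acting by left multiplication. As with Gram–Schmidt, we consider only full-rank features. A *contraction* on an open $G$ invariant set $U\subset\mathrm{GL}(n)$ is a continuous map $r:U\to G$ with $r(gh)=g\,r(h)$. It is *global* if $U=\mathrm{GL}(n)$. Equivalently, a global contraction is a continuous equivariant symmetrizer on $\mathrm{GL}(n)$ whose orbit distance loss vanishes identically.

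The orbit space $G\backslash\mathrm{GL}(n)$ is a smooth manifold, and the orbits outside $U$ form the *singular set*. We say that it has codimension at least $c$ if it lies in a countable union of smooth submanifolds of codimension at least $c$. Define

$$c(G)=\sup\{c:\text{ some contraction has a singular set of codimension at least }c\}.\tag{2}$$

Thus $c(G)=\infty$ exactly when a global contraction exists.

**Classification.** Write $G_+=\{g\in G:\det g>0\}$. Below, the compact groups $\mathrm{SO}(k)$, $\mathrm{SU}(k)$, $\mathrm{Sp}(k)$, $\mathrm G_2$ and $\mathrm{Spin}(7)$ act in the standard way on $\mathbb R^k$, $\mathbb C^k$, $\mathbb H^k$, $\mathbb R^7$ and $\mathbb R^8$. They act trivially on any remaining coordinates of $\mathbb R^n$, and are identified up to conjugacy in $\mathrm O(n)$. Our main result is the following (proof in A.2).

**Theorem 1.** If $G_+$ is disconnected, then $c(G)=1$. Otherwise, let $K$ be a maximal compact subgroup of $G_+$, conjugated into $\mathrm{SO}(n)$. Then $c(G)$ is given by the first applicable row of Table 1.

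*Table 1: Optimal codimension of the singular set.*

| Maximal compact subgroup $K\subset \mathrm{SO}(n)$ | $c(G)$ |
|---|---|
| $\{I\}$ or $\mathrm{SO}(n)$ | $\infty$ |
| $\mathrm{SO}(3)$ or $\mathrm{Sp}(1)$, with $n=4$ | $\infty$ |
| $\mathrm{SO}(7)$ or $\mathrm{Spin}(7)$, with $n=8$ | $\infty$ |
| $\pi_1(K)\to\pi_1(\mathrm{SO}(n))$ is not injective | 2 |
| $\mathrm{Sp}(k)$, $k\ge1$ | 5 |
| $\mathrm{SU}(k)$, $k\ge3$ | 6 |
| $\mathrm G_2$ | 7 |
| $\mathrm{SO}(7)$ | 8 |
| $\mathrm{Spin}(7)$ | 9 |
| $\mathrm{SO}(k)$, $k\ge5$ | $k$ |
| any other $K$ | 4 |

**Discussion on Generality.** One might hope to cover more groups by returning several group elements, as in frame averaging (Puny et al., 2022), or by predicting more than $n$ feature vectors. A *continuous frame of size $k$* is a Hausdorff-continuous map $F$ from $\mathrm{GL}(n)$ to $k$-element subsets of $G$ with $F(gh)=gF(h)$. Let $G^0$ be the identity component of $G$. We show that frames repair only disconnectedness, and that extra vectors make the problem harder (proof in A.3).

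**Theorem 2.**

(a) A continuous frame of finite size exists if and only if $G$ has finitely many components and $c(G^0)=\infty$. The smallest size is then $|G_+/G^0|$.

(b) Let $m>n$. A continuous equivariant map from the $n\times m$ matrices of rank $n$ to $G$ exists if and only if $G$ is connected and one of the following holds:

- $K=\{I\}$;
- $m=n+1$, $n\in\{3,7\}$ and $K=\mathrm{SO}(n)$.

**Lorentz Contraction.** Let $n=d+1$, with coordinates indexed by $0,\dots,d$, and let $\Lambda=\mathrm{diag}(1,-1,\dots,-1)$. The orthochronous group $\mathrm O^\uparrow(1,d)$ consists of the $g\in\mathrm O(1,d)$ with $g_{00}>0$. Here $K=\mathrm{SO}(d)$, so by Theorem 1 a global contraction exists exactly when $n\in\{2,4,8\}$. We now construct one.

For invertible $h$, the symmetric matrix $S=h^\top\Lambda h$ has exactly one positive eigenvalue. If $u$ is a corresponding unit eigenvector, then $hu$ is timelike, so we can fix the sign of $u$ by requiring $(hu)_0>0$. Let $R(u)$ be left multiplication by $u$ in $\mathbb C$, $\mathbb H$ or $\mathbb O$. With $|S|=(S^2)^{1/2}$, set

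$$r(h)=h\,|S|^{-1/2}R(u),\qquad\text{where for }n=4,\quad R(u)=\begin{pmatrix}u_0&-u_1&-u_2&-u_3\\u_1&u_0&-u_3&u_2\\u_2&u_3&u_0&-u_1\\u_3&-u_2&u_1&u_0\end{pmatrix}.\tag{3}$$

Diagonalizing $S$ underlies the hyperbolic singular value decomposition (Onn et al., 1991). Reading a timelike direction from the eigenvectors of a metric goes back to Steenrod (1951) and Finkelstein and Misner (1959), and quaternion frames are familiar in the ensuing work on kink metrics. Equation (3) never selects the individual spacelike eigenvectors, which are discontinuous. It has the following guarantees (proof in A.4).

**Theorem 3.** Let $n\in\{2,4,8\}$. The map (3) is a real analytic global contraction for $\mathrm O^\uparrow(1,d)$ and fixes every element of that group. It satisfies $r(gh)=-g\,r(h)$ for $g\in\mathrm O(1,d)\setminus\mathrm O^\uparrow(1,d)$. Moreover:

(a) The matrix $r(h)^{-1}h$ has the smallest Frobenius norm in the $\mathrm O(1,d)$ orbit of $h$, and $\|r(h)\|_{\rm op}\le\|h\|_{\rm op}\|h^{-1}\|_{\rm op}$.

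(b) Along every differentiable curve $h(t)$ in $\mathrm{GL}(n)$,

$$\|r^{-1}\dot r\|_F\le\sqrt n\;\|h^{-1}\dot h\|_F.\tag{4}$$

The bound (4) involves no condition number, eigenvalue gap or distance to the light cone. It is a Lorentzian counterpart of the relative perturbation bounds for the orthogonal polar factor (Li, 1997). Multiplying the last column of $r(h)$ by $\operatorname{sign}\det h$ gives a global contraction for the identity component $\mathrm{SO}^\uparrow(1,d)$.

**Final Model.** For four linearly independent four-vectors $\mathbf x\in\mathrm{GL}(4)$, define

$$\Phi_\theta(\mathbf x)=\frac12\sum_{g\in\{r(\mathbf x),\,-r(\mathbf x)\}}g\cdot\phi_\theta(g^{-1}\mathbf x).\tag{5}$$

By Theorem 3, this model is exactly $\mathrm O(1,3)$ equivariant and as smooth as $\phi_\theta$. By Theorem 2(a), no continuous frame is smaller.

If $\phi_\theta$ is universal, the model approximates every continuous equivariant target $\psi$ on compact subsets of $\mathrm{GL}(4)$. Indeed, the error is $\frac12\sum_g g\cdot(\psi-\phi_\theta)(g^{-1}\mathbf x)$, where both $g$ and $g^{-1}\mathbf x$ range over compact sets.

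## 3. Examples

Table 2 evaluates Theorem 1 on common groups. Our results are theoretical, and we report no training experiments.

*Table 2: Values of $c(G)$ in the defining real representations.*

| Group | $c(G)$ |
|---|---|
| $\mathrm O(n)$, $\mathrm{SO}(n)$, $\mathrm{SL}(n)$, $\mathrm{GL}(n)$ | $\infty$ |
| $\mathrm O^\uparrow(1,d)$, $\mathrm{SO}^\uparrow(1,d)$ | $\infty$ for $d=1,3,7$; otherwise $d$ |
| $\mathrm E(d)$, $\mathrm{SE}(d)$ in homogeneous coordinates | $\infty$ for $d=1,3,7$; otherwise $d$ |
| $\mathrm{SU}(k)$, $\mathrm{SL}(k,\mathbb C)$ | $\infty$ for $k=2$; 6 for $k\ge3$ |
| $\mathrm U(k)$, $\mathrm{GL}(k,\mathbb C)$, $\mathrm{Sp}(2k,\mathbb R)$, with $k\ge2$ | 2 |
| $\mathrm S_n$ with $n\ge3$; $\mathrm O(p,q)$ with $p,q\ge1$ | 1 |

**Crossing the Light Cone.** Let $h$ be the Euclidean rotation of $\mathbb R^4$ by angle $t$ in the $(0,1)$ plane. Minkowski Gram–Schmidt diverges at $t=\pi/4$, although $h$ is perfectly conditioned. In (3) we have $|S|=I$ and $u=(\cos t,-\sin t,0,0)$, so $r(h)$ is the rotation by $-t$ in the $(2,3)$ plane. The contraction passes through the light cone by turning the transverse directions.

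**Particle Scattering.** In the scattering experiment of Nguyen et al. (2023), the input is a $4\times4$ matrix and the noise carries the trivial representation. Fix the noise, and let $q$ be any continuous $\mathrm O(1,3)$ equivariant symmetrizer on $\mathrm{GL}(4)$. Since $q(-\mathbf x)=-q(\mathbf x)$, the entry $q_{00}$ vanishes somewhere on any path from $I$ to $-I$ in $\mathrm{SO}(4)$. There $(q^\top\Lambda q)_{00}\le0$, so the orbit loss $\|q^\top\Lambda q-\Lambda\|_1$ is at least 1.

This is compatible with the small loss they observe on sampled inputs, but the loss cannot be uniformly small. By Theorem 3, time reversal is the only cause. Once it is dropped, zero loss is attained at every full-rank input.

**Conclusion.** We computed how continuous a contraction can be for every closed matrix group. Most groups have no Gram–Schmidt process, which supports the premise of orbit distance minimization. The Lorentz group that motivated that method is, up to a sign, one of the rare exceptions.

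## Appendix A. Proofs and Supplementary Discussions

### A.1 Supplementary Discussion on Classical Results

Besides basic bundle theory (Steenrod, 1951), we use the following facts.

**(F1) The third homotopy group** (Dynkin, 1952; Onishchik, 1994). A connected Lie group is homotopy equivalent to a maximal compact subgroup $K$. We have $\pi_2(K)=0$ and $\pi_3(K)=\mathbb Z^s$, where $s$ is the number of simple factors.

If $K\subset\mathrm{SO}(n)$ has a simple Lie algebra and $n\ge5$, the induced map on $\pi_3$ is multiplication by $\pm\ell/2$. Here $\ell$ is the Dynkin index of the representation $\mathbb C^n$. The index is additive, and it is a positive integer on nontrivial irreducible representations. The irreducible representations of index at most 2 are:

- index 1: the defining representations of $\mathfrak{sl}_k$ and $\mathfrak{sp}_{2k}$, and their duals;
- index 2: the vector representations of $\mathfrak{so}_k$ for $k\ge5$, the 8-dimensional spin or half-spin representations of $\mathfrak{so}_7$ and $\mathfrak{so}_8$, and the 7-dimensional representation of $\mathfrak g_2$.

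**(F2) Higher homotopy groups** (Mimura, 1995).

- $\pi_4(\mathrm{SO}(n))=0$ for $n\ge6$, and $\pi_5(\mathrm{SO}(n))=0$ for $n\ge7$.
- $\pi_6(\mathrm{SO}(n))=0$ for $n\ge5$, and $\pi_7(\mathrm{SO}(n))=\mathbb Z$ for $n\ge9$.
- $\pi_4(\mathrm{Sp}(k))=\pi_5(\mathrm{Sp}(k))=\mathbb Z_2$ for $k\ge1$.
- $\pi_4(\mathrm{SU}(k))=0$ and $\pi_5(\mathrm{SU}(k))=\mathbb Z$ for $k\ge3$.
- $\pi_6(\mathrm{Sp}(1))=\mathbb Z_{12}$, $\pi_6(\mathrm{SU}(3))=\mathbb Z_6$ and $\pi_6(\mathrm G_2)=\mathbb Z_3$.

**(F3) Stiefel manifolds and spheres** (Steenrod, 1951; Bott and Milnor, 1958; Kervaire, 1958; Adams, 1960). The manifold $\mathrm{SO}(k)\backslash\mathrm{SO}(n)$ is $(k-1)$-connected. Its $\pi_k$ is $\mathbb Z_2$ if $k$ is odd and $n\ge k+2$. For $k\ge1$, the sphere $S^k$ is parallelizable only if $k\in\{1,3,7\}$. The sphere $S^{15}$ is not an H-space.

**(F4) Spinors and triality** (Harvey, 1990). Let $(K,n)$ be one of

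$$(\mathrm{Sp}(1),5),\qquad(\mathrm{SU}(3),6),\qquad(\mathrm G_2,7),\qquad(\mathrm{Spin}(7),9).$$

Then $\mathrm{Spin}(n)$ acts transitively on the unit sphere of $\mathbb H^2$, $\mathbb C^4$, $\mathbb R^8$ or $\mathbb R^{16}$, respectively, with stabilizer the lift of $K$. Here $\mathrm{Spin}(5)=\mathrm{Sp}(2)$ and $\mathrm{Spin}(6)=\mathrm{SU}(4)$. The kernel of $\mathrm{Spin}(n)\to\mathrm{SO}(n)$ acts as $\pm I$. Hence $K\backslash\mathrm{SO}(n)$ is $\mathbb{RP}^7$ in the first three cases and $\mathbb{RP}^{15}$ in the last.

Also,

$$\mathrm{Spin}(8)=\{(A,B,C)\in\mathrm{SO}(8)^3: A(xy)=B(x)C(y)\text{ for all }x,y\in\mathbb O\}.$$

Projection to $A$ is a double cover of $\mathrm{SO}(8)$, with kernel generated by $(I,-I,-I)$. It maps the subgroup $\{B(1)=1\}$ isomorphically onto a copy of $\mathrm{Spin}(7)$ in its spin representation.

**(F5) K-theory of projective spaces** (Adams, 1962, §7). Let $L$ be the tautological real line bundle. The class $[L\otimes\mathbb C]-1$ has order 8 in the complex K-theory of $\mathbb{RP}^6$. The class $[L]-1$ has order 32 in the real K-theory of $\mathbb{RP}^9$.

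### A.2 Proof of Theorem 1

**Definitions.** Contractions correspond to sections of the principal bundle $\mathrm{GL}(n)\to G\backslash\mathrm{GL}(n)$ over open sets, through

$$s([h])=r(h)^{-1}h,\qquad r(h)=h\,s([h])^{-1}.$$

Conjugating $G$ gives an isomorphic bundle.

We may replace this bundle by $\mathrm{GL}_+(n)\to\mathcal B$, where $\mathcal B=G_+\backslash\mathrm{GL}_+(n)$. If $G=G_+$, the original bundle is two copies of this one, exchanged by right multiplication with a reflection. If $G\ne G_+$, the two bundles have the same base. In that case, wherever a section has negative determinant, we multiply it on the left by a fixed element of $G\setminus G_+$.

Call a bundle *$m$-liftable* if every map from a finite complex of dimension at most $m$ into its base lifts to its total space. By homotopy lifting, whether a map lifts depends only on its homotopy class.

When $G_+$ is connected, we arrange $K=G_+\cap\mathrm{SO}(n)$ and put $X=K\backslash\mathrm{SO}(n)$. The inclusions $K\to G_+$ and $\mathrm{SO}(n)\to\mathrm{GL}_+(n)$ are homotopy equivalences. By the homotopy exact sequences, so is $X\to\mathcal B$. Lifting problems for $\mathrm{GL}_+(n)\to\mathcal B$ and for $\mathrm{SO}(n)\to X$ are therefore equivalent.

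**Lemma 4.** If $G_+$ is disconnected, then $c(G)=1$. If $G_+$ is connected, then $c(G)\ge m+1$ if and only if $\mathrm{SO}(n)\to X$ is $m$-liftable.

*Proof.* Suppose there is a section off a set $Z\subset\mathcal B$ of codimension at least $m+1$. By transversality, any map from a finite complex of dimension at most $m$ is homotopic to one that misses $Z$. Hence it lifts.

For the converse, choose a smooth triangulation of $\mathcal B$. Let $Z$ be the union of the closed simplices of its barycentric subdivision that miss the $m$-skeleton $\mathcal B^m$. Then $Z$ is closed and has codimension at least $m+1$. Its complement deformation retracts onto $\mathcal B^m$. So a section over $\mathcal B^m$ gives a section off $Z$.

If $G_+$ is connected, the inclusion $\mathcal B^m\to\mathcal B$ factors up to homotopy through the finite $m$-skeleton of $X$. Thus $m$-liftability provides the required section.

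For any $G$, there is a section over $\mathcal B^0$, so $c(G)\ge1$. If $G_+$ is disconnected, take a path in $\mathrm{GL}_+(n)$ from $I$ to another component of $G_+$. It projects to a loop with no closed lift, so $c(G)<2$. ∎

From now on $G_+$ is connected, and we write $c=c(G)$.

**Lemma 5.**

(a) If $i\ge1$ and $\pi_i(K)\to\pi_i(\mathrm{SO}(n))$ has no left inverse, then $c\le i+1$.

(b) Suppose $K$ is simply connected, $2\le j\le n-1$, and $\pi_i(X)=0$ for $2\le i\le j$. Then $c\ge j+1$.

*Proof.* (a) Suppose $c\ge i+2$. By Lemma 4, the preimage $T\subset\mathrm{SO}(n)$ of the skeleton $X^{i+1}$ is $K\times X^{i+1}$. The pair $(\mathrm{SO}(n),T)$ is $(i+1)$-connected because $(X,X^{i+1})$ is. Hence $\pi_i(T)\cong\pi_i(\mathrm{SO}(n))$, and the projection $T\to K$ gives a left inverse.

(b) Let $\rho_v$ be the reflection in $v^\perp$, and fix a unit vector $e\in\mathbb R^{j+1}\subset\mathbb R^n$. The map $\mathbb{RP}^j\to\mathrm{SO}(n)$ given by $[v]\mapsto\rho_v\rho_e$ sends a projective line through $[e]$ to a full planar rotation. It is therefore an isomorphism on $\pi_1$.

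Its composite to $X$ is an isomorphism on $\pi_i$ for $i<j$ and is onto on $\pi_j$. So every map from a complex of dimension at most $j$ to $X$ factors through $\mathbb{RP}^j$ up to homotopy. It then lifts to $\mathrm{SO}(n)$. ∎

*Proof of Theorem 1.* We construct the global contractions first, and then locate the obstruction for every other group.

**Step 1: Global contractions.** By Lemma 4, it suffices to give a continuous $K$ equivariant map $\mathrm{SO}(n)\to K$. This is immediate for $K=\{I\}$ and $K=\mathrm{SO}(n)$. For $n=4,8$, identify $\mathbb R^n$ with $\mathbb H$ or $\mathbb O$, and let $R(a)$ be left multiplication by $a$.

- For $K=\mathrm{SO}(n-1)$, the stabilizer of $1$, use $A\mapsto A\,R(A^{-1}1)$.
- For $K=\mathrm{Sp}(1)=\{R(a):|a|=1\}$, use $A\mapsto R(A1)$.

For $K=\mathrm{Spin}(7)$, lift $A$ to $(A,B,C)\in\mathrm{Spin}(8)$. Put $a=B^{-1}(1)$ and $M_a(x)=axa$. The Moufang identity $a(xy)a=(ax)(ya)$ shows that $(M_a,\ x\mapsto ax,\ y\mapsto ya)$ lies in $\mathrm{Spin}(8)$. Multiplying $(A,B,C)$ on the right by this triple gives a triple whose second component fixes $1$. Thus $AM_a\in K$.

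The other lift of $A$ replaces $a$ by $-a$ and leaves $M_a$ unchanged. Left multiplication by the subgroup $\{B(1)=1\}$ leaves $a$ unchanged. So $A\mapsto AM_a$ is well defined, continuous and equivariant.

Assume from now on that $K$ is not in the first three rows of Table 1.

**Step 2: Obstructions in dimensions 2 and 4.** Since $K$ is connected, sections extend over edges, so $c\ge2$. If $\pi_1(K)\to\pi_1(\mathrm{SO}(n))$ is not injective, Lemma 5(a) gives $c=2$.

Suppose it is injective. Step 1 covers $n\le2$, so $\pi_1(K)$ is $0$ or $\mathbb Z_2$, and $K$ is semisimple. The only nontrivial connected semisimple subgroup of $\mathrm{SO}(3)$ is itself. Those of $\mathrm{SO}(4)$ correspond to a factor, a diagonal, or the whole of $\mathfrak{su}_2\oplus\mathfrak{su}_2$. They are $\mathrm{Sp}(1)$, $\mathrm{SO}(3)$ and $\mathrm{SO}(4)$. Step 1 covers all of these, so $n\ge5$.

We claim that $c\ge4$. If $\pi_1(K)=0$, then $K$ is 2-connected, and sections extend over all cells of dimension at most 3. If $\pi_1(K)=\mathbb Z_2$, the exact sequence shows that $X$ is 2-connected. There is then a section over its 2-skeleton, which extends over the 3-cells because $\pi_2(K)=0$.

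By (F1) and Lemma 5(a), $c=4$ unless $K$ is simple and $\ell=2$. In that case the nontrivial part of $\mathbb C^n$ is one irreducible representation of index 2, or the sum of two of index 1. A representation of index 1 has no nonzero invariant symmetric form, so in the second case the two summands are dual to each other.

Orthogonal representations with isomorphic complexifications are conjugate in $\mathrm O(n)$, and the half-spin images of $\mathrm{Spin}(8)$ are $\mathrm{SO}(8)$. The remaining groups are therefore

$$\mathrm{SO}(k)\ (5\le k<n),\qquad \mathrm{Sp}(k),\qquad \mathrm{SU}(k)\ (k\ge3),\qquad \mathrm G_2,\qquad \mathrm{Spin}(7).$$

For each of them, $\pi_3(K)\to\pi_3(\mathrm{SO}(n))$ is an isomorphism.

**Step 3: The remaining groups.** For the four simply connected types, the exact sequence gives $\pi_2(X)=\pi_3(X)=0$ and shows that $\pi_4(X)$ is a quotient of $\pi_4(\mathrm{SO}(n))$. We use (F2) throughout.

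*Case $\mathrm{SO}(k)$ with $k\ne7$.* The space $X$ is $(k-1)$-connected, so $c\ge k$. Over $S^k=\mathrm{SO}(k)\backslash\mathrm{SO}(k+1)\subset X$, the bundle is the oriented orthonormal frame bundle of the sphere. It has no section by (F3), so $c=k$.

*Case $\mathrm{SO}(7)$, where $n\ge9$.* The sphere $S^7\subset X$ is the fibre of a map to the 7-connected space $\mathrm{SO}(8)\backslash\mathrm{SO}(n)$. Maps from 7-dimensional complexes to $X$ therefore factor through $S^7$ up to homotopy. They lift by Step 1, so $c\ge8$.

In particular, $\pi_7(\mathrm{SO}(n))=\mathbb Z$ maps onto $\pi_7(X)=\mathbb Z_2$. The image of $\pi_7(K)$ is then $2\mathbb Z$, which is not a direct summand. Lemma 5(a) gives $c=8$.

*Case $\mathrm{Sp}(k)$.* We have $\pi_4(X)=0$, by (F2) for $n\ge6$ and by (F4) for $n=5$. Lemma 5(b) gives $c\ge5$. For $n\ge6$, the group $\pi_4(K)=\mathbb Z_2$ maps to zero, so $c=5$.

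*Case $\mathrm{SU}(k)$.* We have $\pi_4(X)=\pi_5(X)=0$, by (F2) for $n\ge7$ and by (F4) for $n=6$. Lemma 5(b) gives $c\ge6$. For $n\ge7$, the group $\pi_5(K)=\mathbb Z$ maps to zero, so $c=6$.

*Case $\mathrm G_2$.* The space $X$ fibres over the 6-connected space $\mathrm{SO}(7)\backslash\mathrm{SO}(n)$ with fibre $\mathbb{RP}^7$. Lemma 5(b) with $j=6$ gives $c\ge7$. The group $\pi_6(K)=\mathbb Z_3$ maps to zero, so $c=7$.

*Case $\mathrm{Spin}(7)$, where $n\ge9$.* The space $X$ fibres over the 8-connected space $\mathrm{SO}(9)\backslash\mathrm{SO}(n)$ with fibre $\mathbb{RP}^{15}$. Lemma 5(b) with $j=8$ gives $c\ge9$.

**Step 4: Obstructions from K-theory.** It remains to prove $c\le n$ for

$$(K,n)=(\mathrm{Sp}(1),5),\qquad(\mathrm{SU}(3),6),\qquad(\mathrm{Spin}(7),9).$$

The last case also gives $c\le9$ for $\mathrm{Spin}(7)$ with $n>9$, by restricting the bundle to $K\backslash\mathrm{SO}(9)$.

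In these three cases $X$ is a projective space, by (F4). Suppose that a linear $\mathbb{RP}^n\subset X$ lifts to $\mathrm{SO}(n)$. The lift is nontrivial on $\pi_1$. Passing to double covers gives a map $f:S^n\to\mathrm{Spin}(n)$ that is odd in the spin representation:

$$f(-v)=-f(v).$$

For $\mathbb F=\mathbb R$ or $\mathbb C$, the columns of an odd map $S^n\to\mathrm{GL}(N,\mathbb F)$ trivialize the sum of $N$ copies of $L\otimes\mathbb F$ over $\mathbb{RP}^n$.

- For $n=9$, we obtain $16([L]-1)=0$ on $\mathbb{RP}^9$, contradicting (F5).
- For $n=6$, we obtain $4([L\otimes\mathbb C]-1)=0$ on $\mathbb{RP}^6$, again contradicting (F5).
- For $n=5$, the map $f:S^5\to\mathrm{Sp}(2)\subset\mathrm{SU}(4)$ is null-homotopic in $\mathrm{SU}(4)$, because $\pi_5(\mathrm{Sp}(2))=\mathbb Z_2$ and $\pi_5(\mathrm{SU}(4))=\mathbb Z$. Extend it over the upper hemisphere of $S^6$, and by oddness over the lower one. This gives the same contradiction as for $n=6$.

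Hence $c\le n$ in all three cases, and Table 1 is established. ∎

### A.3 Proof of Theorem 2

*Proof of (a).* A continuous frame of size $k$ is locally given by $k$ continuous functions with distinct values. The set of components of $G$ met by $F(h)$ is therefore constant on $\mathrm{GL}_+(n)$. By equivariance, this set is stable under $G_+$. Hence $k\ge|G_+/G^0|$, and $G$ has finitely many components.

Suppose that $G$ has finitely many components and $c(G^0)=\infty$. Let $s$ be a section over $G^0\backslash\mathrm{GL}_+(n)$. If the orbit $Gh$ meets $\mathrm{GL}_+(n)$, it does so in exactly $|G_+/G^0|$ orbits $y_i$ of $G^0$. These vary continuously with $h$ locally, so

$$F(h)=\{h\,s(y_i)^{-1}\}_i$$

is a continuous frame of that size. If $G=G_+$, we extend it to negative determinants by first multiplying $h$ on the right by a fixed reflection.

Conversely, let $F$ be a continuous finite frame. The set $\{g^{-1}h:h\in\mathrm{GL}(n),\ g\in F(h)\}$ is a finite covering space of $G\backslash\mathrm{GL}(n)$. Hence every map from a simply connected manifold to $G\backslash\mathrm{GL}(n)$ lifts to $\mathrm{GL}(n)$.

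The same holds for maps to $G^0\backslash\mathrm{GL}(n)$. To see this, lift the composite to $G\backslash\mathrm{GL}(n)$, and translate the lift by an element of $G$ so that it is correct at one point. It is then correct everywhere, by uniqueness of lifts for the covering $G^0\backslash\mathrm{GL}(n)\to G\backslash\mathrm{GL}(n)$.

Let $K$ and $X$ now refer to $G^0$. Every map from a simply connected manifold to $X$ lifts to $\mathrm{SO}(n)$. Applying this to the universal cover of $X$ shows that $\pi_i(\mathrm{SO}(n))\to\pi_i(X)$ is split surjective for $i\ge2$. So $\pi_i(K)\to\pi_i(\mathrm{SO}(n))$ is injective for $i=1$ and split injective for $i\ge2$.

Each upper bound in Steps 2 and 3 came from a failure of this condition, or from a sphere of dimension at least 5 that does not lift. Thus either $c(G^0)=\infty$ or we are in a case left to Step 4.

The cases $(\mathrm{Sp}(1),5)$ and $(\mathrm{SU}(3),6)$ are impossible because $\pi_6(K)\ne0=\pi_6(\mathrm{SO}(n))$. For $\mathrm{Spin}(7)$ with $n\ge9$, consider $S^{15}\to\mathbb{RP}^{15}\subset X$. A lift takes values in $\mathrm{SO}(9)$ and gives a section of $\mathrm{Spin}(9)\to S^{15}$. Then $S^{15}$ is a retract of a group, hence an H-space, contradicting (F3). ∎

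*Proof of (b).* Let $\mathcal M_m$ be the space of $n\times m$ matrices of rank $n$. It is homotopy equivalent to a Stiefel manifold, so it is connected for $m>n$ and simply connected for $m\ge n+2$.

An equivariant map $r:\mathcal M_m\to G$ makes $G$ a retract of $\mathcal M_m$, through $g\mapsto gx_0$ and $x\mapsto r(x)r(x_0)^{-1}$. Hence $G$ must be connected, and simply connected if $m\ge n+2$.

For connected $G$, such a map on $\mathcal M_{n+1}$ exists if and only if $G\oplus1\subset\mathrm{GL}(n+1)$ has a global contraction. In one direction, we discard the last row of a square matrix. In the other, we append the unit row that is orthogonal to the given rows and makes the determinant positive. This row is $G$ invariant.

The group $K\oplus1$ fixes a nonzero vector. By Theorem 1, the condition is therefore $K=\{I\}$, or $K=\mathrm{SO}(n)$ with $n\in\{3,7\}$.

For $m\ge n+2$, padding with zero columns shows that the same condition is necessary. Simple connectivity then leaves only $K=\{I\}$. In that case $G$ is contractible, so the principal bundle $\mathcal M_m\to G\backslash\mathcal M_m$ has a section. ∎

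### A.4 Proof of Theorem 3

Write $P=|S|^{1/2}$, $R=R(u)$ and $J=2uu^\top-I$, so that $r=hP^{-1}R$. We use three properties of $R(v)$: it is linear in $v$, it satisfies $R(v)e_0=v$, and $R(v)^\top R(v)=|v|^2I$.

**Contraction.** The matrix $P$ is an analytic function of the invertible symmetric matrix $S$. The vector $u$ is analytic because its eigenvalue is simple and $(hu)_0$ never vanishes. Since $P^{-1}SP^{-1}=J$,

$$r^\top\Lambda r=R^\top JR=2e_0e_0^\top-I=\Lambda.$$

The column $re_0$ is a positive multiple of $hu$, so $r\in\mathrm O^\uparrow(1,d)$.

Replacing $h$ by $gh$ with $g\in\mathrm O(1,d)$ leaves $S$ unchanged. It preserves $u$ if $g$ is orthochronous and negates $u$ otherwise. This gives both transformation laws. If $h\in\mathrm O^\uparrow(1,d)$, then $P=I$, $u=e_0$ and $R=I$, so $r(h)=h$.

**Part (a).** We have $r^{-1}h=R^\top P$. Every $y$ in the orbit of $h$ satisfies $y^\top\Lambda y=S$. By Cauchy–Schwarz,

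$$\|R^\top P\|_F^2=\operatorname{tr}|S|=\operatorname{tr}(JS)=\langle yJ,\Lambda y\rangle_F\le\|y\|_F^2.$$

Also $\|P^{-1}\|_{\rm op}^2=\|S^{-1}\|_{\rm op}\le\|h^{-1}\|_{\rm op}^2$, which gives the bound on $\|r\|_{\rm op}$.

**Part (b).** Put $E=h^{-1}\dot h$ and $W=\dot RR^\top$. Differentiating $r=hP^{-1}R$ gives

$$r^{-1}\dot r=R^\top\Omega R,\qquad \Omega=(PE-\dot P)P^{-1}+W.\tag{6}$$

The matrix $W$ is skew, with $Wu=\dot u$ and $\|W\|_F^2=n|\dot u|^2$.

At the time under consideration, express everything in an orthonormal eigenbasis of $S$ whose first vector is $u$. Write the eigenvalues as $\lambda_0=p_0^2$ and $\lambda_j=-p_j^2$ for $j\ge1$, with all $p_i>0$. Set

$$a_j=\frac{p_0^2}{p_0^2+p_j^2},\qquad b_j=1-a_j.$$

From $\dot S=E^\top S+SE$ we get $\dot S_{ij}=\lambda_iE_{ij}+\lambda_jE_{ji}$. Differentiating $Su=\lambda_0u$ and $|u|=1$ then gives

$$\dot u_0=0,\qquad \dot u_j=a_jE_{0j}-b_jE_{j0}.$$

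By the Daleckii–Krein formula (Higham, 2008, Chapter 3), $\dot P_{ij}$ is $\dot S_{ij}$ times the divided difference of $\sqrt{|\lambda|}$ at $\lambda_i,\lambda_j$. The divided difference is read as a derivative when the two eigenvalues coincide. For $i,j\ge1$ this gives

$$\dot P_{j0}=(p_0-p_j)\dot u_j,\qquad \dot P_{ij}=\frac{p_i^2E_{ij}+p_j^2E_{ji}}{p_i+p_j}.$$

Substituting in (6), we obtain

$$\Omega_{j0}=\sqrt{a_jb_j}\,(E_{0j}+E_{j0}),\qquad \Omega_{ij}=\frac{p_iE_{ij}-p_jE_{ji}}{p_i+p_j}+W_{ij}.\tag{7}$$

Since $r$ takes values in the Lorentz group, $\Omega^\top J+J\Omega=0$. Hence $\Omega_{00}=0$ and $\Omega_{0j}=\Omega_{j0}$.

Let $\xi^2=\sum_{i,j\ge1}E_{ij}^2$, $\delta=|\dot u|$ and $\mu^2=\sum_{j\ge1}\Omega_{j0}^2$. In the block $i,j\ge1$ of (7), the first term has Frobenius norm at most $\sqrt2\,\xi$. The second has norm $\sqrt{n-2}\,\delta$. By Cauchy–Schwarz,

$$\|\Omega\|_F^2\le2\mu^2+\big(\sqrt2\,\xi+\sqrt{n-2}\,\delta\big)^2\le n\,(\xi^2+\delta^2+\mu^2).$$

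Finally, for $a+b=1$ we have the identity $(ax-by)^2+ab(x+y)^2=ax^2+by^2$. It gives

$$\delta^2+\mu^2=\sum_{j\ge1}\big(a_jE_{0j}^2+b_jE_{j0}^2\big).$$

Therefore $\xi^2+\delta^2+\mu^2\le\|E\|_F^2$, which proves (4). ∎

### A.5 Supplementary Discussion on Other Spacetime Dimensions

For $d\notin\{1,3,7\}$, we can use (3) with

$$R(u)=I-\frac{(u+e_0)(u+e_0)^\top}{1+u_0}+2ue_0^\top.$$

This matrix is a product of two reflections and sends $e_0$ to $u$. The first part of A.4 therefore shows that (3) is an analytic contraction for $\mathrm O^\uparrow(1,d)$ wherever $u(h)\ne-e_0$.

Since $u(hQ)=Q^\top u(h)$ for $Q\in\mathrm{SO}(n)$, the invariant map $u$ is a submersion onto $S^d$. The singular set thus has codimension exactly $d$. By Theorem 1, the construction is optimal in every spacetime dimension.
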